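# Branching on shooting states or on controls: polynomial and exponential trees in global optimal control

Claude

*Autonomous unpublished manuscript*

## Summary

Diedam and Sager asked whether global optimal control can profit from branching on the state variables of direct multiple shooting. We answer this question for a fixed smooth system with a fixed number of controls and a growing horizon $T$. The matching conditions are enforced up to a tolerance $\varepsilon$.

Suppose that, for every control, the recurrent dynamics consists of finitely many hyperbolic equilibria and periodic orbits. Then the $\alpha$BB relaxation with a randomized state branching rule gives trees of expected size polynomial in $T$ and $1/\varepsilon$. In contrast, suppose that the separatrix of a saddle connected to a sink crosses the control box obliquely. Then there are least squares objectives for which branching on the controls is exponential in $T$, even if the relaxation is the exact convex hull of the trajectories.

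For $C^1$-generic dissipative shooting maps in dimension at least 2 with free initial value, we obtain a complete classification. In the worst case over objectives, state branching is polynomial whenever any method based on convex relaxations of the trajectories is. Control branching with such relaxations is polynomial only if one fixed point attracts everything.

## KEYWORDS

Branch&Bound, chain recurrence, global optimization, multiple shooting, optimal control

## 1 | INTRODUCTION

We study how Branch&Bound trees grow with the horizon for the following problem, written in Bock's multiple shooting form.<sup>1</sup>

**Definition 1.** (Control problem on a long horizon)

$$
\begin{aligned}
\min_{q,s}\quad & J(q,s):=\sum_{t=0}^{T}\ell_t(s_t,q)\\
\text{subject to}\quad & s_0=g(q),\qquad s_{t+1}=F(s_t,q),\quad t=0,\dots,T-1,\\
& q\in\mathcal Q,\qquad s_t\in\mathcal X,\quad t=0,\dots,T.
\end{aligned}\tag{1}
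$$

Here $\mathcal Q\subset\mathbb R^{n_q}$ and $\mathcal X\subset\mathbb R^{n_x}$ are compact boxes with nonempty interior. The shooting map $F(s,q)$ is the value at time 1 of the solution of $\dot x=f(t,x,q)$, $x(0)=s$, where $f$ is autonomous or 1-periodic in $t$. We write $x_t(q)$ for the exact trajectory.

**Assumption 2.** (Smoothness)

The functions $f$ and $g$ are smooth, and $F$ is defined near $\mathcal X\times\mathcal Q$. The $\ell_t$ are $C^2$, with second derivatives bounded uniformly in $t$. Constants $c,C>0$ may depend on these data, but never on $T$. A dependence on $\varepsilon$ is shown explicitly.

**Remark 3.** (Role of the controls)

The vector $q$ may contain model parameters, constant inputs, and free initial values. Through $g$, it may also contain a discretized control function on an initial phase. Its dimension does not grow with $T$.

Deterministic methods for such problems combine spatial Branch&Bound with bounds from $\alpha$BB relaxations,<sup>2-4</sup> differential inequalities,<sup>5</sup> or Taylor models.<sup>6</sup> They branch on $q$. This reduced space strategy<sup>7</sup> is natural, because the worst-case tree size is exponential in the number of branching variables, and problem 1 has $n_x(T+1)$ state variables. Diedam and Sager<sup>8</sup> brought multiple shooting into this setting in order to interrupt the growth of the sensitivities in time. They also branch only on $q$. After their Corollary 14, they leave open whether branching on $s$ can be useful.

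The error constants of relaxations of differential equations can grow exponentially in time,<sup>9</sup> and Gronwall's lemma bounds the tree size only by $e^{O(T)}$. Enclosures can be kept stable for sufficiently small sets that are attracted to one stable orbit.<sup>10</sup> Other studies concern the convergence orders of full space and reduced space methods<sup>11</sup> or the dependence on the number of controls.<sup>12</sup> We know of no polynomial bound on the tree size for systems with several attractors. The closest separation that we know of is discrete: for Boolean circuits, branching only on inputs can be exponentially worse than branching on gates.<sup>13</sup> Everett<sup>14</sup> relates chaos to computational hardness in a different model.

We use the relaxation of Diedam and Sager without any bound propagation, and we allow a total matching residual of $\varepsilon$. The results are as follows.

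- *State branching is polynomial for simple dynamics.* If the chain recurrent dynamics consists, for every $q$, of finitely many hyperbolic equilibria and periodic orbits, then a rule that needs no knowledge of these orbits gives $(2T/\varepsilon)^C$ nodes in expectation (Theorem 12). At tolerance $\varepsilon T$, polynomial trees exist without hyperbolicity, and hence across bifurcations, if the number of chain recurrent points is bounded (Theorem 13).
- *Control branching is exponential at a separatrix.* Suppose that a saddle with one unstable direction is connected to a sink, and that its separatrix crosses $\mathcal Q$ obliquely. For suitable set points between the two, least squares tracking needs $e^{cT}$ boxes. This holds for every convex relaxation of the trajectories, for polynomial enclosures of degree and size up to $e^{cT}$, and for $\alpha$BB single shooting (Theorem 15).
- *Generically, only chaos obstructs state branching.* For free initial values and $n_x\ge2$, an open and dense set of dissipative maps splits into three classes. In the worst case over objectives, control branching is polynomial in the first. In the second, it is exponential, whereas state branching is polynomial and within a factor $O(T\log T)$ of the best possible partition at fixed tolerance. In the third, every partition is exponential. These lower bounds concern convex relaxations of the trajectories (Theorem 16).

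Several tools come from elsewhere. Chain recurrence is due to Conley.<sup>15</sup> Counting orbits by their transition times is familiar from polynomial entropy,<sup>16</sup> and shifted grids from approximation algorithms.<sup>17</sup> Convex combinations are a standard device for lower bounds on trees in integer programming.<sup>18</sup> That our three classes are exhaustive rests on a theorem of Crovisier.<sup>19</sup>

Section 2 collects the notions from dynamics. Section 3 defines the relaxations and branching rules, and Section 4 contains the theorems. An example follows in Section 5, extensions and limitations in Section 6, and a summary in Section 7.

## 2 | PRELIMINARIES

We write $|\cdot|$ for the maximum norm. The width of a box is the length of its longest edge. For stable manifolds, Morse–Smale systems, and horseshoes, we refer to Robinson.<sup>20</sup>

**Definition 4.** (Chains)

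Fix $q$. A *$\theta$-chain* is a finite sequence in $\mathcal X$ with $|s_{t+1}-F(s_t,q)|\le\theta$ at every step. It is *closed* if it has at least one step and ends at its first point. The *chain recurrent set* $\mathcal R_q$ consists of the points that lie on a closed $\theta$-chain for every $\theta>0$.

For distinct periodic orbits in $\mathcal X$, we write $O\succ O'$ if there is a $\theta$-chain from $O$ to $O'$ for every $\theta>0$.

The next lemma is standard.

**Lemma 5.** (Chains spend bounded time away from $\mathcal R_q$)

Fix $q$ and a compact set $\mathcal K\subset\mathcal X\setminus\mathcal R_q$. There are $\theta>0$ and $E\in\mathbb N$ such that no closed $2\theta$-chain meets $\mathcal K$, and every $\theta$-chain has at most $E$ entries in $\mathcal K$.

**Proof.** Suppose that closed chains with errors tending to zero pass through points of $\mathcal K$. A limit of these points is then chain recurrent, which is impossible. This gives $\theta$.

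If two entries of a $\theta$-chain lie in $\mathcal K$ and within $\theta$ of each other, replacing the later by the earlier yields a closed $2\theta$-chain. Hence the entries in $\mathcal K$ are $\theta$-separated, and compactness bounds their number. □

**Definition 6.** (Two classes of dynamics)

1. The system is *hyperbolically simple* if every $\mathcal R_q$, $q\in\mathcal Q$, lies in a finite union of hyperbolic periodic orbits of $F(\cdot,q)$. For autonomous $f$, hyperbolic closed orbits of the flow are also admitted.
2. It is *finitely recurrent of depth $k$* if every $\mathcal R_q$ is finite, and $k$ is the largest integer for which a sequence $O_0\succ\dots\succ O_k$ exists for some $q$.

Families of Morse–Smale systems belong to the first class.

A finite set $\mathcal R_q$ is permuted by $F(\cdot,q)$, so it consists of periodic points. The orbits in a descending sequence are distinct by Lemma 5, because a closed chain through two of them must cross the gap between them. Gradient systems with at most $k+1$ equilibria for each $q$ therefore belong to the second class, with depth at most $k$. Their equilibria may be degenerate.

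## 3 | RELAXATIONS AND BRANCHING RULES

### 3.1 | Multiple shooting relaxation

**Definition 7.** (Relaxation at a node)

A node is a box $\mathcal Q'\times\mathcal S_0\times\dots\times\mathcal S_T$. The root is $\mathcal Q\times\mathcal X^{T+1}$, and a branching splits the range of one scalar variable.

For a variable $v_j$ with range $[\underline v_j,\bar v_j]$, let $\psi(v_j)=(\bar v_j-v_j)(\underline v_j-v_j)\le0$. Each scalar matching condition $z=\phi(v)$ is replaced by

$$
\phi(v)+\sum_j\alpha_j\psi(v_j)\ \le\ z\ \le\ \phi(v)-\sum_j\alpha'_j\psi(v_j).\tag{2}
$$

Each $\ell_t$ is replaced by an underestimator of the form on the left. The nonnegative factors make the underestimators convex and the overestimators concave. They vanish for variables on which the function does not depend. They may vary with the node, but are bounded by a constant, for example the largest Gershgorin value at the root.

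A node is *feasible* if this convex program is feasible. Its *bound* is the optimal value, or $+\infty$ if it is infeasible.

**Definition 8.** (Termination)

The *total residual* of $(q,s)$ is $|s_0-g(q)|+\sum_t|s_{t+1}-F(s_t,q)|$. Let $LB$ be the smallest bound of a leaf. A tree *solves problem 1 to tolerance $\varepsilon$* if $LB=+\infty$, or if some point of the root box has total residual at most $\varepsilon$ and satisfies $J\le LB+\varepsilon$.

**Lemma 9.** (Narrow boxes)

There is a constant $A\ge1$ with the following properties.

1. If $\mathcal Q'$ and $\mathcal S_t$ have width at most $w$, every feasible point of the relaxation satisfies $|s_{t+1}-F(s_t,q)|\le Aw^2$, and $\ell_t$ is underestimated by at most $Aw^2$. The residual of the initial condition obeys the same bound.
2. A tree whose feasible leaves have width at most $w$ solves the problem to tolerance $(T+1)Aw^2$.

**Proof.** The first claim follows from $|\psi|\le w^2/4$. For the second, take the minimizer of the relaxation at the best leaf and add the errors. □

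### 3.2 | Bounds for control branching

Our lower bounds cover much stronger relaxations than (2). In this subsection, all trajectories from $\mathcal Q$ are assumed to stay in $\mathcal X$.

**Definition 10.** (Bounds for a set of controls)

(a) The *hull bound* of $\mathcal Q'\subset\mathcal Q$ is the infimum of $J$ over the convex hull of
$$\{(q,x_0(q),\dots,x_T(q)):q\in\mathcal Q'\}.$$

(b) A *polynomial enclosure of order $D$* on a box $\mathcal Q'$ consists of polynomial maps $P_t$ and convex sets $R_t$ with $x_t(q)\in P_t(q)+R_t$ on $\mathcal Q'$. The degree of $P_t$ and its maximum norm on $\mathcal Q'$ are at most $D$. The associated bound is the infimum of $J$ over $q\in\mathcal Q'$ and $s_t\in(P_t(q)+R_t)\cap\mathcal X$.

(c) With $\Phi(q)=J(q,x(q))$, a *single shooting bound* is the minimum over a box $\mathcal Q'$ of a convex function $\Phi(q)+\sum_j\alpha_j\psi(q_j)$ with $\alpha_j\ge0$.

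A *convex certificate* is a cover of $\mathcal Q$ by arbitrary sets, with bounds not exceeding their hull bounds, that meets the criterion of Definition 8.

Consider any method that minimizes an underestimator of $J$ over a convex set containing the trajectories of a node. On termination it yields a convex certificate: assign to each feasible leaf the controls whose trajectories it contains. This applies to Definition 7 with any valid state bounds. If the method branches only on components of $q$, the sets are boxes.

### 3.3 | State branching

Both of our rules proceed forward in time and discard infeasible nodes. A node has *level $t$* once step $t$ is complete. Splitting a box into $M$ cells creates fewer than $2M$ nodes of a binary tree.

> **Algorithm 1:** Uniform state branching with width $w$.
>
> **Draw** for each scalar variable an independent grid $\xi+w\mathbb Z$, with $\xi$ uniform in $[0,w)$.
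>
> **Split** $\mathcal Q$ along its grids.
>
> **For** $t=0,\dots,T$, split $\mathcal S_t$ along its grids in every feasible node.

The second rule is applied to a small control box near a point $q^*$ for which $\mathcal R_{q^*}$ is finite. The *home box* of $p\in\mathcal R_{q^*}$ is $\{x\in\mathcal X:|x-p|\le w\}$. For small $w$, the home boxes are disjoint cells of the partition of $\mathcal X$ by the hyperplanes $x_j=p_j\pm w$. All other cells have distance at least $w$ from $\mathcal R_{q^*}$.

> **Algorithm 2:** State branching with look-back, with widths $w'<w$ and window $m$.
>
> **For** $t=0,\dots,T$, do the following in every feasible node.
>
> 1. **Split** $\mathcal S_t$ along these hyperplanes. In a child whose cell is not a home box, call the time $t$ *away*.
> 2. **Mark** all times in $[0,t]$ within distance $m$ of an away time.
> 3. **Split** the boxes at all marked times until their width is at most $w'$.

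## 4 | THEORETICAL RESULTS

### 4.1 | State branching is polynomial

By Lemma 9, a feasible node with narrow boxes contains a chain. We first show that there are few essentially different chains.

**Lemma 11.** (Covering the chains)

For a hyperbolically simple system there is a constant $C$ with the following property. For $t\le T$ and $0<\theta\le1/C$, the set of all $(q,s_0,\dots,s_t)$ such that $s$ is a $\theta$-chain for $q$ is covered by $(T/\theta)^C$ sets of diameter at most $CT\theta$.

**Proof.** We may assume $T\theta\le1$. By compactness of $\mathcal Q$, it suffices to treat $q$ near a fixed $q^*$. Let $\mathcal N$ be a small open neighborhood of the hyperbolic orbits that contain $\mathcal R_{q^*}$.

Our chains are chains for $q^*$ with a small error. By Lemma 5, they have at most $E$ entries outside $\mathcal N$. Consecutive entries in $\mathcal N$ follow the same orbit. Each chain therefore consists of at most $E$ single entries and at most $E+1$ sojourns near one orbit.

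We record $q$, the single entries, the first and last time of each sojourn, and the orbit that it follows. For each sojourn, we record further data as follows.

*Periodic orbit of $F$.* Record the phase and the first and last entry. If two such sojourns have the same discrete data, and their real data differ by at most $\theta$, then Lemma 17 in the Appendix shows that they differ by at most $C\theta$ throughout.

*Closed orbit of an autonomous flow $\varphi$.* Interpolate the sojourn by

$$x(i+\tau)=\varphi_\tau(s_i,q)+\tau\,\bigl(s_{i+1}-F(s_i,q)\bigr),\qquad 0\le\tau\le1 .$$

This curve stays near the closed orbit and satisfies $\dot x=f(x,q)+O(\theta)$. It crosses a fixed small transversal section at times $\tau_1<\dots<\tau_M$ in points $y_1,\dots,y_M$, where $M\le CT$. If $M=0$, the sojourn has bounded length, and we record all its entries.

Otherwise, we record $M$, $y_1$, $y_M$, and the bounded delay between the start of the sojourn and $\tau_1$. Gronwall's lemma and transversality give

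$$y_{i+1}=\Pi(y_i,q)+O(\theta),\qquad \tau_{i+1}-\tau_i=\pi(y_i,q)+O(\theta),$$

where $\Pi$ is the return map and $\pi$ the return time. The map $\Pi(\cdot,q^*)$ has a hyperbolic fixed point.

Suppose again that two records have the same discrete data and real data within $\theta$. Lemma 17, applied to $\Pi$, gives $|y_i-y_i'|\le C\theta$. Summation gives $|\tau_i-\tau_i'|\le CT\theta$. Every time of the sojourn is within a bounded distance of a crossing. By Gronwall's lemma, the two sojourns differ by at most $CT\theta$.

A complete record contains boundedly many integers of size $O(T)$ and boundedly many bounded real numbers. Rounding the latter to multiples of $\theta$ defines the required sets. □

**Theorem 12.** (Polynomial trees)

Let the system be hyperbolically simple and $0<\varepsilon\le1$. Algorithm 1 with

$$w=\min\Bigl\{\sqrt{\varepsilon/(A(T+1))},\ T^{-3}\Bigr\}$$

always solves problem 1 to tolerance $\varepsilon$. The expected number of nodes is at most $(2T/\varepsilon)^C$.

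**Proof.** The tolerance follows from Lemma 9. Let $N=n_q+n_x(T+1)$ and $\theta=Aw^2$. Since $w\le T^{-3}$, there is a $T_0$ such that, for $T\ge T_0$, Lemma 11 applies and its sets have diameter

$$CTAw^2\le w/N.$$

Every feasible node of level $t$ is a grid cell in the variables $(q,s_0,\dots,s_t)$ that meets one of these sets. The sets do not depend on the random shifts.

An interval of length $w/N$ meets $1+1/N$ grid intervals in expectation. By independence, each covering set meets at most $(1+1/N)^N\le e$ cells in expectation. Each level therefore has at most $e\,(T/\theta)^C$ feasible nodes in expectation.

The initial splitting creates at most $(C/w)^{n_q}$ cells, and each later splitting at most $(C/w)^{n_x}$. Summing over the levels proves the claim for $T\ge T_0$. For $T<T_0$, the number $N$ is bounded, and the entire grid has polynomial size in $1/\varepsilon$. □

Near a degenerate equilibrium, the error $Aw^2$ can exceed the restoring effect of the dynamics. Relaxed trajectories can then leave a cell and return again and again. Algorithm 2 excludes this by returning to earlier shooting nodes and refining them whenever a trajectory leaves.

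**Theorem 13.** (Polynomial trees across bifurcations)

Let the system be finitely recurrent of depth $k$, and let $\varepsilon>0$. For every $T$, there is a tree that solves problem 1 to tolerance $\varepsilon T$, has at most $C(\varepsilon)T^k$ feasible leaves, and has at most $C(\varepsilon)T^{k+1}$ nodes.

**Proof.** *Parameters.* Fix $q^*$. Chains and the relation $\succ$ refer to $q^*$. Write

$$\mathcal K_r=\{x\in\mathcal X:\operatorname{dist}(x,\mathcal R_{q^*})\ge r\}.$$

Choose $w$ with $8Aw^2\le\varepsilon$, small enough for Algorithm 2. For controls within $w$ of $q^*$, a relaxed step from the home box of $p$ to that of $p'$ implies $|p'-F(p,q^*)|\le Cw$. We take $w$ so small that this forces $p'=F(p,q^*)$.

Next choose $0<\theta<w$ with the following property:

(∗) If a $\theta$-chain starts within $\theta$ of a periodic orbit $O\subset\mathcal X$, ends within $\theta$ of a periodic orbit $O'\subset\mathcal X$, and meets $\mathcal K_w$, then $O\succ O'$.

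To see that this is possible, move the end points onto $O$ and $O'$. This gives a $C\theta$-chain that still meets $\mathcal K_w$. For $O\ne O'$, the definition of $\succ$ gives (∗) for small $\theta$, since there are finitely many pairs. For $O=O'$, continuing along $O$ closes the chain, which Lemma 5 excludes for small $\theta$.

By Lemma 5 again, there are $\theta'\le\theta$ and $E$ such that every $\theta'$-chain has at most $E$ entries in $\mathcal K_\theta$. Put $m=E+1$. Finally, choose $w'<w$ so small that a relaxed step from a box of width $w'$, with a control box within $w'$ of $q^*$, is a step of a $\theta'$-chain.

By compactness, $\mathcal Q$ has a finite grid partition in which each box lies within $w'(q^*)$ of some $q^*$. Apply Algorithm 2 to each box. All feasible leaves have width at most $2w$, so Lemma 9 gives the tolerance.

*Counting.* Take a feasible point of a node of level $t$, and let $I$ be a maximal interval of marked times. On $I$, the point is a $\theta'$-chain. Hence $I$ contains at most $E$ away times and has at most $(2m+1)E$ elements.

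Suppose that $I$ contains neither $0$ nor $t$. By maximality, its first $m$ times and its last $m$ times are not away. The home boxes before $I$ and at its first $m$ times follow one periodic orbit $O$. Those at its last $m$ times and after $I$ follow one periodic orbit $O'$.

Since $m>E$, one of the first $m$ entries is within $\theta$ of $O$, and one of the last $m$ is within $\theta$ of $O'$. An away time lies between them. By (∗), we have $O\succ O'$.

The orbit does not change between marked intervals, so at most $k$ of them contain neither $0$ nor $t$. There are thus at most $C(\varepsilon)T^k$ possible sets of marked times. A feasible node is determined by this set, by the boundedly many boxes at marked times, and by the first box of each unmarked interval. Hence each level has at most $C(\varepsilon)T^k$ feasible nodes. One step of Algorithm 2 splits a node into boundedly many children, which gives the total. □

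### 4.2 | Control branching is exponential

**Assumption 14.** (Oblique separatrix)

All trajectories from $\mathcal Q$ stay in $\mathcal X$. For some interior point $q^*$ of $\mathcal Q$, the following hold.

1. The trajectory $x_t(q^*)$ converges to a hyperbolic fixed point $p$ with exactly one multiplier $\mu$ outside the unit circle, and $\mu>1$.
2. One branch of the unstable manifold of $p$ tends to a hyperbolic attracting fixed point $a$. Both $p$ and $a$ are interior to $\mathcal X$.
3. Straighten the local stable manifold of the continuation of $p$ by coordinates depending smoothly on $q$. For a fixed large $t_0$, let $\sigma(q)$ be the unstable coordinate of $x_{t_0}(q)$, positive on the side of that branch. Then $\nabla\sigma(q^*)$ has $d\ge2$ nonzero entries.

Thus $\{\sigma=0\}$ is a piece of the separatrix in the control space, and its normal is not a coordinate direction.

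**Theorem 15.** (Exponential trees)

Let Assumption 14 hold. Let $y$ lie on the open segment from $p$ to $a$, closer to $p$, and put $\ell_t(x,q)=\|x-y\|_2^2$.

For every $\beta>0$ there is a $c>0$, depending only on $\beta,\mu,\mathcal X,p,a,y$, such that the following holds for all large $T$. Suppose that $\mathcal Q$ is covered by boxes, each with a bound of at least $\beta T$ of type (a), of type (b) with $D\le e^{cT}$, or of type (c). Then there are at least $e^{c(d-1)T}$ boxes.

If $F(y,q)\ne y$ for all $q\in\mathcal Q$, there is a $\beta>0$ such that solving the problem to any tolerance $\varepsilon\le\beta T$ requires $LB\ge\beta T$.

**Proof.** Fix $r>0$, small in terms of $\beta,\mathcal X,p,a,y$. On a sufficiently small cube $\mathcal Q_0$ around $q^*$, the $d$ nonzero partial derivatives of $\sigma$ have modulus at least some $c_0>0$, and

$$
\begin{aligned}
\sigma(q)=0\ &\Longrightarrow\ |x_t(q)-p|\le r &&\text{for } t\ge C,\\
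\sigma(q)>0\ &\Longrightarrow\ |x_t(q)-a|\le r &&\text{for } t\ge C+2\log(1/\sigma(q))/\log\mu .
\end{aligned}\tag{3}
$$

The first line is the stable manifold theorem. For the second, the unstable coordinate grows by a factor of at least $\sqrt\mu$ per step near $p$. The trajectory then leaves close to a compact fundamental segment of the unstable branch. From there it reaches a small trapping neighborhood of $a$ in bounded time.

Put $c=r\log\mu/32$ and $\omega=e^{-4cT}$. Fix the other $n_q-d$ controls at their values in $q^*$. In this slice, $\{\sigma=0\}$ is a graph over $d-1$ coordinates. For large $T$, it therefore contains at least $e^{c(d-1)T}$ points of $\mathcal Q_0$ at mutual distance at least $\omega$. We show that a box containing two of them has a bound below $\beta T$.

The two points differ by at least $\omega$ in some coordinate $j$. For one of them, say $q$, moving this coordinate towards that of the other increases $\sigma$. The box thus contains a segment

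$$q+\zeta e,\quad 0\le\zeta\le\omega,\qquad e=\pm e_j,\qquad \sigma(q+\zeta e)\ge c_0\zeta .$$

Let $\tilde q=q+\omega^2e$. By (3), for large $T$,

$$|x_t(q)-p|\le r\quad\text{and}\quad|x_t(\tilde q)-a|\le r\qquad\text{for all }t\ge rT.\tag{4}$$

*Type (a).* Write $y=(1-\tau)p+\tau a$. The same combination of the two trajectories is within $r$ of $y$ for $t\ge rT$. Its objective value is at most $C_1rT$, where $C_1$ depends only on $\mathcal X$. This is less than $\beta T$ for small $r$.

*Type (b).* Markov's polynomial inequality on the segment gives

$$|P_t(\tilde q)-P_t(q)|\le2D^3\omega\le r$$

for large $T$. The convex set $R_t$ contains $x_t(q)-P_t(q)$ and $x_t(\tilde q)-P_t(\tilde q)$. For $t\ge rT$, the set $P_t(q)+R_t$ therefore contains a point within $2r$ of $y$, and this point lies in $\mathcal X$. For earlier times, take $x_t(q)$. The objective value is again less than $\beta T$.

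*Type (c).* We have $0\le\Phi\le CT$. Since $y$ is closer to $p$ than to $a$, (4) gives $\Phi(\tilde q)-\Phi(q)\ge c_1T$ with $c_1>0$. Convexity of the underestimator at $\zeta=0,\omega^2,\omega$ implies

$$\alpha_j\omega^3\ \ge\ \Phi(\tilde q)-\Phi(q)-\omega\,\Phi(q+\omega e)\ \ge\ 1$$

for large $T$. At the midpoint of the segment, $\psi(q_j)\le-\omega^2/4$. The underestimator there is at most $CT-1/(4\omega)<0$.

For the last claim, let $|F(y,q)-y|\ge c_2>0$ on $\mathcal Q$. Lipschitz continuity gives

$$|s_{t+1}-F(s_t,q)|\ \ge\ c_2-|s_{t+1}-y|-C|s_t-y| .$$

A point with total residual at most $c_2T/2$ thus has $\sum_t|s_t-y|\ge c_3T$. By the Cauchy–Schwarz inequality, $J\ge c_4T$. Take $\beta=\min\{c_2,c_4\}/2$. □

The optimum need not be anywhere near the separatrix. The boxes are spent on excluding averages of trajectories that no control can realize.

### 4.3 | Classification of generic systems

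Let $n=n_x=n_q\ge2$. Let $\mathcal D$ be the set of smooth diffeomorphisms of the sphere $\mathbb R^n\cup\{\infty\}$ for which $\infty$ is a hyperbolic repelling fixed point, with the $C^1$ topology. These are our *dissipative* maps. Only the map $F$ enters the arguments below.

For $F\in\mathcal D$, we optimize over the initial value: $g(q)=q$, and the $\ell_t$ do not depend on $q$. Let $\mathcal Q$ be a box whose interior contains all orbits that are bounded in both time directions. Let $\mathcal X$ contain all trajectories from $\mathcal Q$.

We use three published results.

- On a compact manifold, the diffeomorphisms that are Morse–Smale or have a transverse homoclinic point form an open and dense set in the $C^1$ topology. Each of the two properties is open.<sup>19</sup>
- The chain recurrent set of a Morse–Smale diffeomorphism consists of finitely many hyperbolic periodic orbits. For every $r>0$ there is a $\theta>0$ such that every $\theta$-chain stays within $r$ of an exact trajectory.<sup>20,21</sup>
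- If there is a transverse homoclinic point, some iterate of $F$ has a compact hyperbolic invariant set on which it is conjugate to the full shift on two symbols.<sup>20</sup>

**Theorem 16.** (Three classes)

There is an open and dense subset of $\mathcal D$ in which every map is of exactly one of the following types. Let $0<\varepsilon\le1$. The lower bounds hold for all large $T$.

1. *One hyperbolic fixed point attracts all of $\mathbb R^n$.* For every objective, branching on $q$ alone, with suitable valid state bounds, solves the problem with $O((T/\varepsilon)^{n/2})$ leaves.

2. *The map is Morse–Smale and has a saddle.* Let $k\ge1$ be its depth.
   - For every objective, Theorem 12 applies. There is also a tree for tolerance $\varepsilon$ with at most $C(\varepsilon)T^k$ feasible leaves and $C(\varepsilon)T^{k+1}\log(2T)$ nodes.
   - For some smooth time-independent cost $\ell$, every convex certificate has at least $cT^k$ sets. It has at least $e^{cT}$ sets if these are boxes.

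3. *The map has a transverse homoclinic point.* For some smooth costs $\ell_t$, periodic in $t$, every convex certificate has at least $e^{cT}$ sets.

**Proof.** *The open and dense set.* By Crovisier's theorem and smoothing, every $F\in\mathcal D$ is close to a smooth map that is Morse–Smale or has a transverse homoclinic point. Conjugation by a small rotation of the sphere returns its source to $\infty$.

For a Morse–Smale map with a saddle, we require in addition that the stable eigenspace at some saddle point $p$ is not a coordinate subspace. This is an open condition, and a small rotation of $\mathbb R^n$ achieves it.

If a Morse–Smale map has no saddle, the sphere without its sources is the disjoint union of the open stable manifolds of the attracting periodic points. This set is connected, so there is only one such point. By symmetry, there is only one source. This is type 1.

*Type 1.* The derivatives of the iterates $F^t$ are bounded on $\mathcal Q$ uniformly in $t$. A control box of width $w$ therefore has valid state bounds of width $Cw$. Apply Lemma 9 with $w=c\sqrt{\varepsilon/T}$.

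*Type 2, upper bound.* Take the tree from the proof of Theorem 13, with $w$ small in terms of $\varepsilon$. The number of marked times in a feasible leaf is bounded independently of $T$ and $w'$. Choose $w'$ so small that these times and the initial condition contribute at most $\varepsilon/2$ to each of the total residual and the objective error.

The unmarked times form at most $k+1$ intervals. On such an interval $[t_-,t_+]$, the boxes have radius $w$ around a periodic trajectory $p_t$. With $K$ and $\lambda$ from Lemma 17, put

$$b_t=\lambda^{t-t_-}+\lambda^{t_+-t},\qquad \rho_t^{(j)}=w\min\{1,\ 2Kb_t+2^{-j}\}.$$

Suppose that the boxes lie within the radii $\rho_t^{(j)}$, as they do for $j=0$. Since $F$ does not depend on $q$, the relaxed residual at time $i$ is at most $Cw^2(b_i^2+4^{-j})$. Moreover, $\sum_i\lambda^{|t-i|}b_i^2\le Cb_t$. For small $w$, Lemma 17 gives

$$|s_t-p_t|\ \le\ Kwb_t+Cw^2(b_t+4^{-j})\ <\ w\,(2Kb_t+2^{-j-1}).$$

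This estimate also holds in every sub-box. Hence $O(T)$ branchings, each with an infeasible outer child, reduce the radii to $\rho_t^{(j+1)}$.

After $\lceil\log_2T\rceil$ rounds, the squared radii sum to at most $Cw^2$, with $C$ independent of $w$. The unmarked times then contribute at most $\varepsilon/2$ to each error. The number of feasible leaves has not increased, and each has received $O(T\log(2T))$ additional nodes.

*Type 2, the objective.* Let $\mathcal R$ be the finite set of periodic points in $\mathbb R^n$. Choose $\tau\in(0,1)$ and a small $r>0$ such that $(1-\tau)u+\tau v$ has distance more than $3r$ from $\mathcal R$ for all distinct $u,v\in\mathcal R$. Let $\ell$ be smooth with values in $[-1,0]$. Let it equal $0$ within distance $r$ of $\mathcal R$ and $-1$ beyond distance $2r$. Combining two trajectories with weight $\tau$ shows:

(∗∗) If two trajectories of a set are within $r$ of different periodic orbits at $M$ times, then the hull bound of the set is at most $-M$.

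Take $\theta$ and $E$ from Lemma 5 for the points at distance at least $r$ from $\mathcal R$. A sequence with total residual at most 1 splits into at most $1+1/\theta$ pieces that are $\theta$-chains. Its objective value is at least $-E(1+1/\theta)$. Every certificate therefore needs bounds of at least $-C_0$, for a constant $C_0$.

*Type 2, arbitrary sets.* Take $O_0\succ\dots\succ O_k$. Fix chains from each $O_{i-1}$ to $O_i$, with errors small enough for shadowing within $r$. Let $L$ exceed their lengths plus the periods, and fix an integer $\Delta>L+C_0$.

Choose $k$ times from $\Delta,2\Delta,\dots,(\lfloor T/\Delta\rfloor-1)\Delta$. Start on $O_0$. At the $i$th chosen time, wait for the right phase and pass to $O_i$, which takes at most $L$ steps. Shadowing gives an exact trajectory from $\mathcal Q$ within $r$ of this chain.

Two different choices follow different orbits for at least $\Delta-L$ steps. By (∗∗), their trajectories cannot belong to the same set of a certificate. This gives at least $\binom{\lfloor T/\Delta\rfloor-1}{k}\ge cT^k$ sets.

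*Type 2, boxes.* Let $O$ be the orbit of $p$, and let $\mathcal U$ be its open $r$-neighborhood. For small $r$, the compact set $F(\overline{\mathcal U})\setminus\mathcal U$ is disjoint from $\mathcal R$. By Lemma 5, there is an $r'<r$ such that a trajectory that starts within $r'$ of $O$ and leaves $\mathcal U$ never returns within $r'$ of $O$. Otherwise it could be closed along $O$. By the same lemma, it then spends all but boundedly many steps within $r'$ of other periodic orbits.

The stable eigenspace $E^s$ at $p$ is not a coordinate subspace. Hence there are $v\in E^s$ and $j$ with $v_j\ne0$ and $e_j\notin E^s$. Take a short arc in the local stable manifold, tangent to $v$ at $p$. For small $\omega$, it contains $c/\omega$ points whose $j$th coordinates differ pairwise by at least $\omega$.

A box containing two such points $z,z'$ also contains

$$z''=z+(z'_j-z_j)e_j.$$

This point is within $r'$ of $p$ and has distance at least $c\omega$ from the local stable manifold. Its trajectory leaves $\mathcal U$ within $C\log(1/\omega)$ steps, whereas that of $z$ stays in $\mathcal U$.

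Take $\omega=e^{-c'T}$ with $c'$ small. By (∗∗), the hull bound of the box is at most $-T/2$. For large $T$, each box of a certificate thus contains at most one of the $c/\omega$ points.

*Type 3.* In the shift set, take a periodic point $p$ and another point $b$. Suppose that

$$F^{t+1}(b)-F^{t+1}(p)=DF(F^t(p))\,\bigl(F^t(b)-F^t(p)\bigr)\quad\text{for all }t\in\mathbb Z.$$

Then $DF^t(p)(b-p)$ is bounded in both time directions, contrary to hyperbolicity. For some $t$, the points $a_0=F^t(p)$ and $a_1=F^t(b)$ therefore satisfy

$$F(a_1)-F(a_0)\ne DF(a_0)(a_1-a_0).\tag{5}$$

Put

$$u=(1-\tau)a_0+\tau a_1,\qquad u'=\tau a_0+(1-\tau)a_1,\qquad v=(1-\tau)F(a_0)+\tau F(a_1).$$

For small $\tau>0$, the point $v$ differs from $F(u)$ by (5). It differs from $F(u')$, $F(a_0)$, and $F(a_1)$ because $F(a_0)\ne F(a_1)$. Choose a smooth function $V\ge0$ that equals 1 near $v$ and vanishes near these four points.

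Both $a_0$ and $a_1$ lie in one image of the shift set, so we can concatenate long central blocks of their symbol sequences. Given $r>0$, this yields an $L\ge2$ such that every binary sequence $(i_j)$ has a trajectory from $\mathcal Q$ with $|x_{jL}-a_{i_j}|\le r$ for all $j\ge0$. Define

$$\ell_{jL}=V\circ F,\qquad \ell_{jL+1}=-V,\qquad \ell_t=0\ \text{ otherwise}.$$

Each complete pair of terms cancels up to a multiple of one residual. Hence $J\ge-C$ at points with total residual at most 1, and a certificate needs bounds of at least $-C-1$.

Combine the trajectories of two sequences $i,i'$ with weights $1-\tau$ and $\tau$. At time $jL$, the combination is within $r$ of one of $a_0,a_1,u,u'$. For small $r$, all terms $V\circ F$ therefore vanish. The term $-V$ equals $-1$ whenever $(i_j,i'_j)=(0,1)$, and it is never positive.

Let $N=\lfloor T/L\rfloor$. By Hoeffding's inequality, a greedy choice gives at least $e^{N/8}$ binary words of length $N$ at mutual Hamming distance at least $N/4$. Any two, in a suitable order, have at least $N/8$ positions of type $(0,1)$. A set containing both trajectories thus has hull bound at most $-N/8$. For large $T$, a certificate needs a separate set for every word. □

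## 5 | AN EXAMPLE

The separation already occurs with one state, two controls, a fixed initial value, and a convex objective:

$$
\min_q\ \sum_{t=0}^T(x(t)-0.4)^2\quad\text{subject to}\quad \dot x=q_1+q_2+x-x^3,\quad x(0)=0,\tag{6}
$$

with $\mathcal Q=[-0.1,0.1]^2$ and $\mathcal X=[-2,2]$.

Assumption 14 holds with $q^*=0$, $p=0$, $a=1$, and $\nabla\sigma(0)$ proportional to $(1,1)$. At $x=0.4$, the right-hand side is at least $0.136$, so this point is never fixed. By Theorem 15, control branching with any of the bounds in Definition 10 needs $e^{cT}$ leaves, even at a small tolerance proportional to $T$.

For every $q$, there are three hyperbolic equilibria, and the depth is 1. Theorem 12 gives polynomial trees at any absolute tolerance. Theorem 13 gives $O(T^2)$ nodes at tolerance $\varepsilon T$ for fixed $\varepsilon$. The latter tree essentially branches on the time at which the trajectory leaves the unstable equilibrium.

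On the larger box $[-0.1,0.5]^2$, the system passes through a fold bifurcation. Theorems 13 and 15 still apply, with the same conclusions.

## 6 | EXTENSIONS

Theorem 12 extends directly in three ways.

- *Several control phases.* Suppose that the horizon consists of a fixed number of phases of arbitrary lengths, each with a hyperbolically simple system. Apply Lemma 11 to each phase and take products of the covers. This includes piecewise constant controls on a fixed number of long intervals.
- *Coupled objectives and constraints.* The count of nodes uses only the matching conditions. The objective and additional constraints may therefore couple all shooting nodes. If their relaxation errors are at most $(2T)^Cw^2$, a polynomially smaller $w$ meets all tolerances.
- *Exact dynamics.* Morse–Smale diffeomorphisms have Lipschitz shadowing: every $\theta$-chain with small $\theta$ is within $C\theta$ of a trajectory.<sup>21</sup> In type 2 of Theorem 16, with uniformly Lipschitz costs, run Algorithm 1 with tolerance $\varepsilon/(CT)$. There is then an exact trajectory with $J\le LB+\varepsilon$ whose initial value is within $\varepsilon$ of $\mathcal Q$.

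The results also have limits. They concern the size of trees, and we have not tested the rules numerically. The constants and the exponent in Theorem 12 depend on the system and may be large. We do not treat an independent control on every shooting interval.

The lower bounds concern the bounding procedures of Definition 10. Some such restriction is necessary, since the exact optimal value is itself a bound. They do not apply to dynamic programming,<sup>22</sup> which merges subproblems instead of keeping them apart in a tree.

## 7 | SUMMARY

Branching on shooting states can reduce the growth of Branch&Bound trees in the horizon from exponential to polynomial, without any change in the $\alpha$BB relaxation. The polynomial bound holds for all hyperbolically simple systems and, at a tolerance proportional to the horizon, for finitely recurrent systems with bifurcations. At an oblique separatrix, no tighter convex relaxation of the trajectories achieves this with control branching. For generic dissipative maps with free initial value in dimension at least 2, state branching is polynomial unless there is a horseshoe. In that case, every convex certificate is exponential for some objective.

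## APPENDIX

We record a classical consequence of exponential dichotomies.

**Lemma 17.** (Sojourns near a hyperbolic orbit)

Let $F(\cdot,q)$ be a smooth family of local diffeomorphisms, and let $(p_t)$ be a hyperbolic periodic trajectory for $q^*$. There are $r,K>0$ and $\lambda\in(0,1)$ with the following property. Let $q,q'$ be within $r$ of $q^*$, and let $s_t,s'_t$ be within $r$ of $p_t$ for $t_-\le t\le t_+$. Put

$$\delta_t=|s_{t+1}-F(s_t,q)|+|s'_{t+1}-F(s'_t,q')|.$$

Then $e_t=s_t-s'_t$ satisfies

$$|e_t|\le K\Bigl(\lambda^{t-t_-}|e_{t_-}|+\lambda^{t_+-t}|e_{t_+}|+|q-q'|+\sum_{i=t_-}^{t_+-1}\lambda^{|t-i|}\delta_i\Bigr).$$

**Proof.** Let $A_t$ be the mean of $D_xF(\cdot,q)$ over the segment from $s'_t$ to $s_t$. Then

$$e_{t+1}=A_te_t+h_t,\qquad |h_t|\le\delta_t+C|q-q'|.$$

Outside $[t_-,t_+)$, put $A_t=D_xF(p_t,q^*)$. The sequence $(A_t)$ is uniformly within $O(r)$ of a periodic sequence that has an exponential dichotomy. By the roughness theorem,<sup>23</sup> it has an exponential dichotomy with uniform constants if $r$ is small.

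Apply variation of constants forward from $t_-$ to the stable component, and backward from $t_+$ to the unstable component. Adding the two estimates gives the claim. □
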